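\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\SLS}{\textsc{Streaming Local Search}\xspace}
\newcommand{\IS}{\textsc{IndStream}\xspace}
\newcommand{\ISD}{\textsc{IndStreamDensity}\xspace}
\newcommand{\UM}{\textsc{Unconstrained-Max}\xspace}

\title{Streaming Non-monotone Submodular Maximization:\\
A Short Analysis of Streaming Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Summarizing a data stream often means maximizing a non-monotone submodular
function in a single pass. Mirzasoleiman, Jegelka and Krause gave a framework
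for this task. From a streaming subroutine with guarantee $\alpha$ under an
independence system $\cI$, it obtains the guarantee
$(1-\eps)/\big(1+2/\sqrt\alpha+1/\alpha+2d(1+\sqrt\alpha)\big)$ under $\cI$ and
$d$ knapsack constraints. We give a short proof of this bound, with the same
memory and update time. The proof counts how often each element is covered, and
examines one density threshold: twice the value of the algorithm's own output,
where no knapsack can overflow. It needs no sampling lemma, no optimization of
parameters and no balancing of cases. It also reaches the stated constant when
$1/\sqrt\alpha$ is not an integer, which the original calculation does not. We
state explicitly two assumptions on the subroutine that the original proof uses,
and show that the published statements are false without them.
\end{abstract}

\section{Introduction}
A good summary of a large dataset is small, representative and diverse.
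Submodular functions are a standard way to score such summaries, and those that
penalize redundancy are typically non-monotone. When the data is a stream, such
as the frames of a video, the summary has to be maintained in one pass and with
little memory, often under several constraints at once.

\citet{mjk} designed \SLS for this setting. It runs a chain of copies of a
subroutine meant for monotone objectives, and each copy reads what the previous
one discards. Their Theorem~1 treats an independence system. Their main result,
Theorem~3, adds $d$ knapsack constraints. The proof applies a sampling lemma to
a random solution of the chain, corrects for the optimal elements that each copy
never sees, and optimizes the length of the chain. It then derives a density
threshold from $\opt$ so as to balance two cases, according to whether a
knapsack overflows, and repeats the calculation.

In this work, we prove both bounds from one inequality about a chain. The main
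simplification is to choose the threshold from the value $v$ of the
\emph{output}. An overflow at threshold $\rho$ exhibits a feasible set worth
more than $\rho/2$, so there is no overflow at the first threshold
$\rho\ge 2v$. At that threshold the knapsacks merely add an error of $d\rho$,
and the main theorem follows by substitution. The inequality itself comes from a
count of multiplicities, together with a term in the guarantee of double greedy
that is usually dropped. This term pays for rounding the length of the chain and
for starting thresholds in the middle of the stream. The guarantee of double
greedy, which the original algorithm also calls, is the only result that we use
without proof.

\section{Related Work}
Building several disjoint solutions is a classical way to handle a non-monotone
objective. \citet{lee} did so with local search, and \citet{gupta} with the
greedy algorithm followed by unconstrained maximization. The covering inequality
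in Eq.~\eqref{eq:cover} below is due to \citet[Claim~5 of the arXiv
version]{lee}, who proved it by induction. \citet{bz} replaced the induction by
an argument with the Lov\'asz extension. Our count is an elementary form of that
idea, using one greedy vector of \citet{edmonds}, and we claim no novelty for
it. \citet{fhk17} showed that $O(\sqrt p)$ solutions suffice for a $p$-system,
using the sampling lemma of \citet{bfns14}. The proof of \citet{mjk} follows
theirs.

Density thresholds and the overflow argument appear in \citet{bv} and
\citet{fantom}, and \citet{fhk20} use overflows to guide an offline search for
the threshold. For streams, \citet{sieve} maintain a geometric grid of
thresholds, and \citet{kazemi} drop those that are small compared with the best
value found so far. We use both of these streaming devices.

The closest later work is that of \citet{haba}. They observed that \SLS needs
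more than an approximation ratio for monotone objectives, namely
Eq.~\eqref{eq:alpha} below. They also showed that the algorithm of \citet{cgq}
lacks this property, so we do not claim the $p$-matchoid corollaries of
\citet{mjk}. Their own framework has no separate knapsack constraints and again
uses the sampling lemma. With $t=1/\sqrt\alpha$, a chain of $r$ copies and
pruning within a factor~$2$, both analyses give the ratio
\[
\frac{rt^2}{r-1}+r=(1+t)^2+\frac{(r-1-t)^2}{r-1}.
\]
Unless $t$ is an integer, this exceeds the stated $(1+t)^2$ for every integer
$r\ge2$. Our argument gives $(1+t)^2-\frac14$ for all $t\ge1$.

\section{Problem Statement}
The elements of a finite set $V$ arrive in arbitrary order. The objective
$f:2^V\to\mathbb{R}_{\ge0}$ is submodular: the marginal gain
$f_S(e)=f(S\cup\{e\})-f(S)$ of an element $e\notin S$ does not increase as $S$
grows. In particular,
\begin{equation}\label{eq:sub}
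f(A\cup X)-f(A)\le\sum_{e\in X}f_S(e)\le\sum_{e\in X}f(\{e\})
\qquad\text{if } S\subseteq A \text{ and } X\cap A=\emptyset .
\end{equation}
An independence system is a nonempty family $\cI\subseteq2^V$ closed under
taking subsets. An intersection of such systems is another one. We are also
given costs $c_1,\dots,c_d:V\to[0,1]$, extended additively to sets, and we write
$c=\sum_jc_j$. A set $S$ is \emph{feasible} if $S\in\cI$ and $c_j(S)\le1$ for
all $j$. We ignore elements that are infeasible on their own. Let $C^*$ be a
feasible set of maximum value $\opt$, let $k\ge2$ be a known upper bound on the
size of feasible sets, and let $0<\eps<1$.

\paragraph{The streaming subroutine.}
\IS is a deterministic algorithm with memory $M$ and update time $T$. It keeps a
solution $S$, initially empty. When offered an element $e$, it replaces $S$ by
an independent subset of $S\cup\{e\}$ and discards the rest. It has
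\emph{guarantee $\alpha\in(0,1]$ for an objective $g$} if, when run with $g$ on
any stream, it ends with $g(S)\ge0$ and
\begin{equation}\label{eq:alpha}
g(S)\ge\alpha\,g(S\cup C)
\qquad\text{for every $C\in\cI$ consisting of offered elements.}
\end{equation}
This is the sense in which the proofs of \citet{mjk} use the guarantee $\alpha$.

\paragraph{The pruning subroutine.}
\UM is the randomized double greedy algorithm of \citet{bfns15}. Given a set
$S$, it makes $O(|S|)$ value queries and returns $S'\subseteq S$ with
$\E f(S')\ge\frac14\big(2\max_{X\subseteq S}f(X)+f(\emptyset)+f(S)\big)$; the
bound is recorded in this form by \citet[Section~3]{mf}. Hence
\begin{equation}\label{eq:dg}
f(X)\le2\,\E f(S')-\tfrac12f(S)\qquad\text{for all }X\subseteq S.
\end{equation}
All expectations are over the coins of \UM. As in the original analysis, it is
run only when an output is requested, and update time is measured by the offers
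made to copies of the streaming subroutine, at $O(T)$ each.

\section{Streaming algorithm for constrained submodular maximization}
We describe the algorithm first without knapsacks and then with them. The proofs
are in the Supplementary Materials at the end of the paper.

\subsection{\SLS for independence systems}
A \emph{chain} consists of $q=\lceil1/\sqrt\alpha+1\rceil$ copies of the
subroutine, connected as in Alg.~\ref{alg:one}. Its solutions $S_1,\dots,S_q$
are disjoint. Of the elements given to the chain, copy $i$ has been offered
exactly those outside $S_1\cup\dots\cup S_{i-1}$, each of them once.

\begin{algorithm}[ht]
\caption{\SLS for an independence system \citep{mjk}}\label{alg:one}
\begin{algorithmic}[1]
\FOR{each element $e$ of the stream}
  \STATE $D_0\gets\{e\}$
  \FOR{$i=1,\dots,q$}
    \STATE offer the elements of $D_{i-1}$ to copy $i$, one at a time
    \STATE $D_i\gets$ the elements that copy $i$ discards in doing so
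  \ENDFOR
\ENDFOR
\STATE $S_i'\gets\UM(S_i)$ for $i=1,\dots,q$
\RETURN the best of the sets $S_i$ and $S_i'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Let $d=0$, and let \IS have guarantee $\alpha$ for $f$. Then
Alg.~\ref{alg:one} returns a set $S\in\cI$ with
\[
\E f(S)\ge\frac{\opt}{(1+1/\sqrt\alpha)^2}.
\]
Its memory is $O(M/\sqrt\alpha)$, and its average update time is
$O(T/\sqrt\alpha)$.
\end{theorem}

\subsection{\SLS for independence systems and multiple knapsack constraints}
For a threshold $\rho>0$, the subroutine \ISD is a version of \IS that demands
value $\rho$ per unit of cost. Either of the following implementations may be
used.
\begin{description}
\item[Filtering.] Discard an offered element $e$ if $f_S(e)<\rho\,c(e)$ for the
current solution $S$, and otherwise give it to \IS. We assume that \IS has
guarantee $\alpha$ for $f$, and that \emph{rejections are final}: an element
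that failed the test still fails it against the final solution.
\item[Penalizing.] Run \IS on the submodular objective $f-\rho c$. We assume
only that it has guarantee $\alpha$ for this objective.
\end{description}
Filtering is the implementation of \citet{mjk}. Their proof assumes tacitly that
rejections are final, when it bounds the gains of rejected elements with respect
to the final solution. By submodularity, this holds whenever \IS never evicts an
element. Penalizing is the usual Lagrangian relaxation, and we include it
because it allows arbitrary evictions.

Alg.~\ref{alg:two} runs one chain of copies of \ISD for each threshold. It
differs from the original pseudocode in its range of active thresholds, and in
spelling out what happens at an overflow.

\begin{algorithm}[ht]
\caption{\SLS for an independence system and $d$ knapsacks}\label{alg:two}
\begin{algorithmic}[1]
\STATE $B\gets\emptyset$
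\FOR{each element $e$ of the stream}
  \STATE $B\gets$ the better of $B$ and $\{e\}$
  \STATE delete every chain whose threshold is below $2f(B)$
  \FOR{each integer power $\rho$ of $1+\eps$ with
       $2f(B)\le\rho\le8k\,f(\{e\})$}
    \STATE pass $e$ down chain $\rho$ as in Alg.~\ref{alg:one}, creating the
           chain if necessary
    \IF{at some step, inserting $x$ makes a solution $S_i$ violate a knapsack}
      \STATE $B\gets$ the better of $B$ and $S_i\setminus\{x\}$; delete chain
             $\rho$ at once
    \ENDIF
  \ENDFOR
\ENDFOR
\RETURN the best of $B$ and the sets $S_i$ and $S_i'=\UM(S_i)$ of all
        remaining chains
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
With either implementation of \ISD, under the assumptions stated for it,
Alg.~\ref{alg:two} returns a feasible set $S$ with
\[
\E f(S)\ge
\frac{1-\eps}{(1+1/\sqrt\alpha)(1+2d\sqrt\alpha+1/\sqrt\alpha)}\,\opt .
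\]
Its memory is $O(M\log(k)/(\eps\sqrt\alpha))$, and its average update time is
$O(T\log(k)/(\eps\sqrt\alpha))$.
\end{theorem}

\paragraph{Why the assumptions are needed.}
The next two examples play no part in the proofs. They show that neither
assumption of the original proof can simply be omitted.

First, an approximation ratio for monotone objectives cannot replace
Eq.~\eqref{eq:alpha}. Let $\cI$ consist of the sets of size at most one. The
subroutine takes the first element, and replaces its element $a$ by $e$ exactly
when $f(\{a,e\})\ge f(\{e\})>f(\{a\})$. It is optimal for every monotone
objective, so $\alpha=1$ and $q=2$. Now let $f$ be the directed cut function of
the arcs $o\to a$ and $o\to b$, and let the stream be $a,b,o$. The two copies
keep $a$ and $b$, and both reject $o$. The output has value $0$, while $\opt=2$.

Second, filtering can fail if rejections are not final. The stream has $N$
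groups, and group $j$ arrives as $a_j^1,a_j^2,a_j^3,o_j$. Let $f(X)$ be the
number of groups that $X$ meets. A set is independent if it has at most one
$a$-element, and there is one knapsack, with all costs $1/(N+1)$. The subroutine
keeps every $o$-element and the $a$-element of largest singleton value,
preferring the newest in a tie. By Eq.~\eqref{eq:sub}, it has guarantee $1/2$
for every non-negative monotone submodular objective, so $q=3$. If $\rho>N+1$,
nothing passes the filter. Otherwise an element passes exactly when its group is
absent from the solution. Then copy $i$ swaps $a_{j-1}^i$ for $a_j^i$, the later
copies reject the evicted element, and all three reject $o_j$. The output has
value $1$, while $\opt=N$.

\section{Conclusion}
The guarantees of \SLS follow from a single inequality about a chain that
tolerates an additive error. Knapsacks contribute only to that error, once the
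threshold is measured against the output. This yields the stated approximation
factor, memory and update time for every $\alpha$ and $d$, under the assumptions
that the original proof uses.

\clearpage
\begin{center}\Large\bfseries Supplementary Materials\end{center}
\section{Analysis of \SLS}
Write $t=1/\sqrt\alpha$ and $s=\lceil t\rceil$, so that $q=s+1$ and
$1\le t\le s\le2t$. Let $v$ be the expected value of the output. The sets $S_i$
are not random, and every chain present at the end has $f(S_i)\le v$ and
$\E f(S_i')\le v$.

\paragraph{Proof of Theorem~\ref{thm:one}}
\begin{proof}
For a set $C$, put $C_i=C\setminus(S_1\cup\dots\cup S_{i-1})$. We show that if
$\Delta\ge0$ and $f(S_i\cup C_i)\le t^2f(S_i)+\Delta$ for all $i$, then
\begin{equation}\label{eq:main}
f(C)\le\Big((1+t)^2-\frac14\Big)v+\Big(1+\frac1t\Big)\Delta .
\end{equation}
By Eq.~\eqref{eq:alpha}, the theorem is the case $C=C^*$, $\Delta=0$.

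Take each set $S_i\cup C_i$ once and each set $S_i\cap C$ exactly $q-i$ times.
This family covers every element of $C$ exactly $q$ times: an element of
$S_j\cap C$ is counted $j+(q-j)$ times, and an element of $C$ in no $S_j$ lies
in every $C_i$. Every other element of $U=C\cup S_1\cup\dots\cup S_q$ is covered
once.

List $U$ with the elements of $C$ first, and let $y(e)$ be the marginal gain of
$e$ over all its predecessors. By submodularity,
$f(X)\ge f(\emptyset)+\sum_{e\in X}y(e)$ for all $X\subseteq U$, with equality
for $X=C$ and $X=U$. The family has at least $q$ members, so summing over it
gives
\begin{equation}\label{eq:cover}
\sum_{i=1}^q\big[f(S_i\cup C_i)+(q-i)f(S_i\cap C)\big]
\ \ge\ s\,f(C)+f(U)\ \ge\ s\,f(C).
\end{equation}
We bound the first term in the brackets by the hypothesis and the second by
Eq.~\eqref{eq:dg}:
\[
s\,f(C)\le\sum_{i=1}^q\Big[\Big(t^2-\frac{q-i}2\Big)f(S_i)+2(q-i)v+\Delta\Big]
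\le(s+1)\Big[\Big(t^2+\frac{3s}4\Big)v+\Delta\Big].
\]
The last step replaces $f(S_i)$ by $v$, which is allowed because
$q-i\le s\le2t^2$. Now divide by $s$. Eq.~\eqref{eq:main} follows, since
$t\le s\le2t$ and
\[
\frac{s+1}s\Big(t^2+\frac{3s}4\Big)
=(1+t)^2-\frac14-\frac{(2t-s)(3s-2t)}{4s}.
\]

Every candidate output is a subset of an independent set. There are $q=O(t)$
copies, and each is offered each element at most once. This gives the bounds on
memory and time.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:two}}
\begin{proof}
The solution $S$ of a copy of \ISD satisfies
\begin{equation}\label{eq:density}
f(S)\ge\rho\,c(S)\ \text{ at all times},\qquad
f(S\cup X)\le t^2f(S)+\rho\,c(X)\ \text{ at the end},
\end{equation}
for every independent set $X$ of offered elements. With filtering, each element
of $S$ passed the test against a superset of the older elements of $S$, and
summing these gains gives the first inequality. For the second, apply
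Eq.~\eqref{eq:alpha} to the elements of $X$ that passed, and add the others by
Eq.~\eqref{eq:sub}; each has $f_S(e)<\rho\,c(e)$, as rejections are final. With
penalizing, put $g=f-\rho c$. The first inequality is $g(S)\ge0$, and the second
holds because
$f(S\cup X)\le t^2g(S)+\rho\,c(S)+\rho\,c(X)$ and $t\ge1$.

A chain is deleted only if its threshold $\rho$ is below $2f(B)$. Indeed,
suppose that inserting $x$ causes its first overflow, in $S_i$. Then
$S_i\setminus\{x\}$ is feasible, and once $B$ is updated,
Eqs.~\eqref{eq:density} and~\eqref{eq:sub} give
\[
\rho<\rho\,c(S_i)\le f(S_i)\le f(S_i\setminus\{x\})+f(\{x\})\le2f(B).
\]

We may assume $v>0$, since otherwise $f$ vanishes on $\emptyset$ and on all
singletons, and $\opt=0$. Choose the power $\rho$ of $1+\eps$ with
\[
2v\le\rho<2(1+\eps)v .
\]
As $f(B)\le v$ throughout, chain $\rho$ is never deleted, and it receives every
element with $f(\{e\})\ge\rho/(8k)$. (If there is none, regard its solutions as
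empty, noting that $f(\emptyset)\le v$.) Let $C$ consist of the elements of
$C^*$ that it receives. By Eq.~\eqref{eq:sub}, $\opt\le f(C)+\rho/8$. Since
$c(C)\le d$, Eq.~\eqref{eq:density} lets us apply Eq.~\eqref{eq:main} with
$\Delta=d\rho$:
\[
\opt\le\Big((1+t)^2-\frac14\Big)v+\Big(1+\frac1t\Big)d\rho+\frac\rho8
\le(1+\eps)(1+t)\Big(1+t+\frac{2d}t\Big)v .
\]
This is the stated guarantee, because $1/(1+\eps)\ge1-\eps$.

The output is feasible, since $B$ is feasible and no remaining chain has
overflowed. While an element is processed, all chains have thresholds in
$[2b,8kb]$, where $b$ is the value of $f(B)$ at line~4 of Alg.~\ref{alg:two}.
Thus there are $O(\log(k)/\eps)$ chains at any time, and each element enters at
most that many. Multiplying by the cost of one chain gives the bounds on memory
and time.
\end{proof}

\end{document}
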